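# Polynomial Smoothed Complexity of the Auction Algorithm under Bounded Delays: Application to Mobile Sensor Dispatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— The auction algorithm, and the consensus protocol built on it, assign $n$ objects to $n$ agents to within $n\epsilon$ of the optimum, in a worst-case time proportional to $1/\epsilon$. We prove that the dependence on $\epsilon$ disappears when the benefits are randomly perturbed. Suppose the benefits are independent, lie in $[0,1]$ and have densities at most $\phi$, and that neither a bid nor an unassigned agent is delayed by more than $D$ steps. Then the expected convergence time is at most $n^{O(1)}\phi D$. No scaling is used, and $\epsilon$, the network and the delays may be chosen by an adversary who knows the benefits. Making $\epsilon$ infinitesimal gives an exact protocol with no design parameter. Without a bound on the delays, the expected number of bids can be exponential. We also prove a polynomial bound, again independent of $\epsilon$, for mobile sensor dispatch in the plane, provided that the mobile sensors have independent positions with bounded densities and the failed sensors are separated.**

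## I. INTRODUCTION

The assignment problem is a basic model of task allocation in multi-agent systems, and Bertsekas's auction algorithm [1], [2] is the standard way of solving it by independent decisions. An unassigned agent bids for its most profitable object. It raises the price by the difference between its two highest profits, plus a parameter $\epsilon>0$. Zavlanos et al. [3] and Wongpiromsarn et al. [4] showed that the auctioneer can be replaced by max-consensus over a communication network. In [4], the resulting protocol is used to dispatch mobile sensors to failed static sensors, and its convergence rate and the effect of quantization are left as open questions.

The main defect of the method is the *price war*, in which a group of agents competes for too few objects with tiny increments. Because of price wars, the worst-case running time is proportional to $1/\epsilon$, while the guaranteed error is $n\epsilon$. The known remedies change the algorithm. They include $\epsilon$-scaling [1], cooperative price rises [5] and distributed versions of the Hungarian method [6], all of which add coordination to the simple bidding rule. It is natural to ask whether the rule itself really trades accuracy for speed, or does so only on exceptional instances.

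Smoothed analysis [7] makes this question precise by perturbing an arbitrary instance at random. The isolation lemma [8], [9] shows that the best assignment is then likely to be separated from the second best. One can therefore tune $\epsilon$ to the noise level and to a desired failure probability, but the resulting time bound still diverges as $\epsilon\to0$. The isolation lemma does not control price wars, which take place at intermediate prices and among agents who may end up elsewhere. Average-case bounds are available for unweighted matching in random graphs [10]. For the related max-product algorithm [11], Brunsch et al. [12] proved that the smoothed number of iterations has a tail of order $1/t$ and that its expectation can be infinite. To our knowledge, no bound independent of $\epsilon$ was known for the expected running time of the unscaled auction, even with a central auctioneer and independent uniform benefits.

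In this paper, we prove such a bound. For independent benefits in $[0,1]$ with densities at most $\phi$, and delays at most $D$, the probability that *some* execution with *some* $\epsilon$ lasts more than $tD$ steps is at most $(n^{O(1)}\phi/t)^2$. The expected time is therefore polynomial, in contrast to max-product. The exponent 2 is sharp, and the bound on the delays cannot be dropped. Our general theorem requires independence only between agents, so it also applies to Euclidean distances, where each agent has just two random coordinates. The degree of the polynomial is large. The result concerns the unmodified bidding rule and does not improve on the worst-case running times of other assignment algorithms.

The proof has to rule out long price wars at all price vectors at once. A direct union bound fails, because a state with $r$ unassigned agents takes about $r\log n$ bits to describe. We show that if prices stay nearly constant for long enough, then the benefits satisfy at least $1+r/2$ approximate equations, each involving a new agent. The improbability of these equations pays for the description of the state.

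The paper is organized as follows. Section II describes the problem and the random model. Section III recalls the protocol, and Section IV defines the executions that we allow and the obstruction to fast convergence. Section V contains the analysis and the lower bounds. Section VI treats sensor dispatch.

## II. THE ASSIGNMENT PROBLEM

There are $n\ge2$ agents $a_1,\ldots,a_n$ and $n$ objects $b_1,\ldots,b_n$, to which we also refer by their indices. The benefit of giving object $j$ to agent $i$ is $Q_{i,j}$. After rescaling, we assume $Q\in[0,1]^{n\times n}$. The goal is a one-to-one assignment of maximum total benefit.

We let $Q$ be random with *independent rows*. Entries in the same row may be dependent. The amount of randomness is measured by

$$
\begin{aligned}
\omega_1(\eta)&\triangleq\sup\ \mathbb P\big(|Q_{i,j}-Q_{i,k}-s|\le\eta\big),\\
\omega_2(\eta)&\triangleq\sup\ \mathbb P\big(|Q_{i,j}-Q_{i,k}+Q_{i',j'}-Q_{i',k'}-s|\le\eta\big),
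\end{aligned}\tag{1}
$$

where the suprema are over $s\in\mathbb R$ and all indices with $i\ne i'$, $j\ne k$ and $j'\ne k'$. By independence, $\omega_2\le\omega_1$.

In the standard smoothed model [9], all entries are independent, and an adversary chooses for each a density bounded by $\phi$. For example, each entry may be an arbitrary number plus uniform noise of width $1/\phi$. In this model $\omega_2(\eta)\le\omega_1(\eta)\le2\phi\eta$.

All constants hidden in asymptotic notation are absolute.

## III. PRELIMINARIES

### A. The Auction-Based Consensus Protocol

A *bid* consists of an object, a price and a bidder. Bids for the same object are ranked by price, with ties resolved in favor of the bidder of smaller index.

At each step $t=0,1,\ldots$, agent $i$ has a *view*, which records for each object $j$ the highest bid that the agent has heard of. We denote its price by $\beta^i_j[t]$ and its bidder by $\alpha^i_j[t]$. Both are zero if there is no such bid. An agent hears only of bids made at earlier steps, knows all its own earlier bids, and forgets nothing.

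Agent $i$ may bid only if it does not appear in $\alpha^i[t]$. It then selects a *first choice* $j$ maximizing $Q_{i,j}-\beta^i_j[t]$ and a *second choice* $k$ maximizing the same quantity over the remaining objects. It bids for $j$ the price

$$
Q_{i,j}-Q_{i,k}+\beta^i_k[t]+\epsilon\ \ge\ \beta^i_j[t]+\epsilon. \tag{2}
$$

In the protocol of [4], an agent bids whenever it may. It sends its updated view to its neighbors, who keep the highest bid for each object.

For the analysis, let $p_j[t]$ be the price of the highest bid for $j$ made before step $t$. Its bidder *holds* $j$ at time $t$. If there is no such bid, then $j$ is *unassigned* and $p_j[t]=0$. An agent that holds no object is also called unassigned. We write $M[t]$ for the set of pairs $(i,j)$ such that $i$ holds $j$ at time $t$.

### B. Cores of Graphs

The *core* of a graph is its largest subgraph in which every vertex has degree at least two. It may be empty. It contains every cycle and every path joining two cycles. Hence an edge outside the core is a bridge with a tree on at least one of its two sides.

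Some of our graphs have directed edges. Degrees, cycles, components and cores always refer to the underlying undirected graph.

## IV. FAIR EXECUTIONS AND STALEMATES

*Definition 1:* For an integer $D\ge1$, an execution is *$D$-fair* if the following hold for every $t$.

- (F1) At step $t$, every view is at least as high as every bid made at step $t-D$ or earlier.
- (F2) Every agent that is unassigned at time $t$ bids at one of the steps $t,\ldots,t+D-1$.

*Remark 1:* In the protocol of [4], (F1) implies (F2). Indeed, an agent that is unassigned at time $t$ and has not bid since then sees, at step $t+D-1$, that all its bids are beaten. Condition (F1) holds with $D=d(\theta+1)$ on a strongly connected digraph of diameter $d$ with link delays at most $\theta$. It holds with $D=n\theta$ on a changing network without delays whose union over any $\theta$ consecutive steps is strongly connected.

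*Remark 2:* The classical Jacobi auction is 1-fair. The Gauss–Seidel auction is $n$-fair when the agents take turns cyclically or wait in a first-in first-out queue.

The *convergence time* is the first step from which all views are equal and show a one-to-one assignment. We define

$$
T(Q)\triangleq\sup\frac{\text{convergence time}}{D}. \tag{3}
$$

The supremum is over all $\epsilon>0$, all $D$, and all $D$-fair executions on any matrix $\hat Q\in[0,1]^{n\times n}$ whose entries are within $n\epsilon$ of those of $Q$. Allowing $\hat Q\neq Q$ accounts for quantization.

Next we describe the obstruction to fast convergence. Given prices $p\ge0$, let $\pi_i\triangleq\max_j\{Q_{i,j}-p_j\}$. An agent-object edge $(i,j)$ is *$\delta$-tight* if

$$
Q_{i,j}-p_j\ge\pi_i-\delta. \tag{4}
$$

Given a partial assignment $M$, we direct the edges of $M$ from object to agent, and all other edges from agent to object.

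*Definition 2:* A *$\delta$-stalemate* consists of prices $p\ge0$, a partial assignment $M$ whose set $U$ of unassigned agents is nonempty, and two graphs $H_2\subseteq H_1$ of $\delta$-tight edges, with the following properties.

- (S1) Every edge of $M$ is $\delta$-tight, and every unassigned object has price zero.
- (S2) For $m=1,2$, the graph $H_m$ contains $U$, and each of its vertices can be reached from $U$ by a directed path in $H_m$. Each object of $H_m$ is assigned, and its edge of $M$ belongs to $H_m$.
- (S3) The set $U$ lies in the core of $H_2$, and every vertex of $H_2$ lies in the core of $H_1$.

Let $\Delta(Q)$ be the infimum of those $\delta\le1$ for which $Q$ has a $\delta$-stalemate, or 1 if there are none. This number does not depend on $\epsilon$ or on the network.

## V. ANALYSIS

First we show that $T(Q)=O(n^{10}/\Delta(Q))$ for every $Q$. Then we show that $\Delta(Q)$ is unlikely to be small. We begin with standard properties of the auction [1], [4].

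*Lemma 1:* The following hold in a $D$-fair execution on $Q$.

(a) An agent that holds an object does not bid, and no agent holds two objects.

(b) Every edge of $M[t]$ is $\epsilon$-tight at the prices $p[t]$.

(c) If some object is unassigned at time $t$, then $p_j[t]\le1+\epsilon$ for all $j$. Otherwise, the execution converges by step $t+D$ to an assignment within $n\epsilon$ of the optimum.

*Proof:* A holder's bid appears in its own view, so the holder cannot bid. An agent holding two objects would have made the later of its two bids while holding the other object. This proves (a).

If $i$ holds $j$, then by (2), $Q_{i,j}-p_j[t]=\max_{k\ne j}\{Q_{i,k}-\beta_k\}-\epsilon$ for an earlier view $\beta\le p[t]$. This proves (b).

If $k$ is unassigned and $i$ holds $j$, then (b) gives $p_j[t]\le Q_{i,j}-Q_{i,k}+\epsilon\le1+\epsilon$. If all objects are assigned, then bidding stops by (a), and the views agree by step $t+D$ by (F1). By (b), the total benefit is at least $\sum_i\pi_i+\sum_jp_j-n\epsilon$, and no assignment has benefit above $\sum_i\pi_i+\sum_jp_j$. ■

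Let $L\triangleq500n^8D$ and $\delta>0$. An interval of steps $[\tau,\tau+L)$ is *quiet* if the same nonempty set of objects is unassigned at times $\tau$ and $\tau+L$, and

$$
\sum_j\big(p_j[\tau+L]-p_j[\tau]\big)\le\delta/2 .
$$

In the next four lemmas we fix a quiet interval, and "tight" means $\delta$-tight at the prices $p\triangleq p[\tau+L]$.

*Lemma 2:* We have $\epsilon\le\delta/2$. The edges of $M[t]$ are tight for $\tau\le t\le\tau+L$. For every bid made in $[\tau+D,\tau+L)$, the edges from the bidder to its first and second choices are tight.

*Proof:* Consider such a bid, by agent $i$ with view $\beta$ and choices $j,k$. At least one exists by (F2). By (F1), $p[\tau]\le\beta\le p$, so $p-\beta\le\delta/2$ in every coordinate. The price (2) is at most $p_j$, which gives $\epsilon\le\delta/2$.

Since $\pi_i\le Q_{i,j}-\beta_j$, we have $Q_{i,j}-p_j\ge\pi_i-\delta/2$. Using again that the price (2) is at most $p_j$,

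$$
Q_{i,k}-p_k\ge Q_{i,k}-\beta_k-\delta/2\ge Q_{i,j}-p_j-\delta/2\ge\pi_i-\delta .
$$

The statement about $M[t]$ follows from Lemma 1(b), since $\epsilon\le\delta/2$ and $0\le p-p[t]\le\delta/2$. ■

A *window* is a subinterval $J=[t_0,t_1)$ of $[\tau+D,\tau+L)$, possibly with $t_0=t_1$. Let $B_J$ be the set of objects that receive a bid in $J$. All of them are assigned at time $t_0$, because the interval is quiet.

Let $A_J$ be the set of agents that hold no object outside $B_J$. This set is the same at all times in $[t_0,t_1]$, and it contains every agent that bids in $J$. Let $H_J$ be the graph of all tight edges on the vertex set $A_J\cup B_J$.

*Lemma 3:* For any $t\in[t_0,t_1]$, the graph $H_J$ satisfies (S2) with respect to $M[t]$.

*Proof:* Only reachability needs proof. Every agent of $A_J$ is unassigned or holds an object of $B_J$, so it suffices to reach the objects.

Suppose that the set $B'\subseteq B_J$ of unreachable objects is nonempty. Every neighbor of $B'$ is unreachable, and hence holds an object of $B'$ at time $t$. So $B'$ has at most $|B'|$ neighbors.

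On the other hand, by Lemma 2, the $|B'|$ agents that hold these objects at time $t_0$ are neighbors of $B'$. So is the maker of an earliest bid in $J$ for an object of $B'$. By Lemma 1(a), it is not one of those holders, which is a contradiction. ■

The next lemma is the key to the independence of $\epsilon$. By (2), a bid copies the price of the second choice, up to a fixed offset. We trace these copies backward, in the spirit of the computation trees of [11].

*Lemma 4:* At most $5n^4$ bids made in $[t_0+(n+1)D,t_1)$ use an edge outside the core of $H_J$.

*Proof:* Call an edge $e=(i,j)$ of $H_J$ *thin* if it is a bridge and the side containing the agent $i$ is a tree. There are fewer than $2n$ bridges. We first show that a thin edge carries at most $n^3$ bids in $[t_0+nD,t_1)$.

Let $g_0$ be such a bid. Suppose $g_l$ has been defined, with bidder $i_l$, first choice $j_l$ and second choice $j_{l+1}$. If the view used for $g_l$ shows a bid for $j_{l+1}$ that was made in $J$, call that bid $g_{l+1}$. Otherwise stop, and put $m=l$. The bids $g_0,\ldots,g_m$ were made at strictly decreasing steps.

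Let $v_0$ be the price of $g_0$, and let $v_{l+1}$ be the price of $j_{l+1}$ in the view used for $g_l$. By (2),

$$
v_l=Q_{i_l,j_l}-Q_{i_l,j_{l+1}}+v_{l+1}+\epsilon,\qquad0\le l\le m. \tag{5}
$$

By Lemma 2, $j_0,i_0,j_1,i_1,\ldots,j_m,i_m$ is a walk in $H_J$. We have $j_{l+1}\ne j_l$. We also have $i_{l+1}\ne i_l$, because a bidder does not appear in its own view. Thus the walk never immediately retraces an edge. It enters a tree through the bridge $e$, so it is a simple path that stays in this tree. In particular, $m\le n-1$.

Consequently, one of the $n$ blocks $[t_0+sD,t_0+(s+1)D)$, $0\le s<n$, contains none of $g_0,\ldots,g_m$. Let $g_l$ be the earliest of these bids that was made after this block. The bid for $j_{l+1}$ in the view used for $g_l$, if there is one, was made before step $t_0+sD$. By (F1), this view is at least as high as all bids made before that step. Hence

$$
v_{l+1}=p_{j_{l+1}}[t_0+sD].
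$$

The path from $i_0$ to $i_l$ in the tree is unique. So, by (5), the triple $(i_l,j_{l+1},s)$ determines $v_0$. Successive bids along $e$ have strictly increasing prices, and there are therefore at most $n^3$ of them. In total, thin edges carry at most $2n^4$ bids in $[t_0+nD,t_1)$.

Now let $e=(i,j)$ lie outside the core without being thin. The side containing $j$ is a tree, so all other edges at $j$ are thin. In particular, each object meets at most one edge of this kind.

Consider consecutive bids along $e$, at steps $t<t'$ in $[t_0+(n+1)D,t_1)$. At step $t'$, agent $i$ sees a bid $g$ for $j$ by another agent, ranked strictly between these two bids. By (F1), $g$ was made after step $t-D$, so it is one of the bids already counted. Different consecutive pairs give different bids $g$. Edges of this kind therefore carry at most $2n^4+n$ bids, and $4n^4+n\le5n^4$. ■

*Lemma 5:* Let $\ell\ge0$ be an integer. Every window $J$ of length at least $20n^4(\ell+D)$ contains a window $J'$ of length $\ell$ such that all vertices of $H_{J'}$ lie in the core of $H_J$.

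*Proof:* The length of $J$ is at least $(n+1)D+(5n^4+1)(\ell+2D+1)$. By Lemma 4, $J$ contains an interval $I=[t'-D,t''+D)$ with $t''-t'=\ell$ in which every bid uses an edge of the core. Let $J'=[t',t'')$. The objects of $B_{J'}$ lie in the core, so it suffices to show that each $i\in A_{J'}$ bids in $I$.

If $i$ is unassigned at time $t''$, this follows from (F2). Otherwise, $i$ holds at time $t''$ an object that receives a bid in $J'$. If the bid by which $i$ holds it had been made before $I$, then by (F1) and (2), the bid in $J'$ would have beaten it. ■

We can now bound the convergence time of every fair execution.

*Lemma 6:* For every $Q$ with $\Delta(Q)>0$, we have $T(Q)=O(n^{10}/\Delta(Q))$.

*Proof:* First consider an execution on an arbitrary matrix $Q$, and suppose that it has a quiet interval. Apply Lemma 5 to $J_1=[\tau+D,\tau+L)$ to obtain a window $J_2$ of length $20n^4D$. Apply it again to $J_2$ to obtain an empty window $J_3=[t,t)$.

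The set $A_{J_3}$ consists of the agents unassigned at time $t$. By Lemmas 2, 3 and 5, the prices $p$, the assignment $M[t]$ and the graphs $H_{J_2}\subseteq H_{J_1}$ form a $\delta$-stalemate. A quiet interval thus implies $\max\{\epsilon,\Delta(Q)\}\le\delta$.

Take $\delta=\frac12\max\{\epsilon,\Delta(Q)\}$. Then every $L$ steps, until all objects are assigned, either a new object is assigned or the sum of the prices grows by more than $\delta/2$. By Lemma 1(c), the convergence time is

$$
O\Big(n^9D\Big(1+\frac1{\max\{\epsilon,\Delta(Q)\}}\Big)\Big). \tag{6}
$$

Now let $\hat Q$ be as in (3). A $\delta$-stalemate of $\hat Q$ is a $(\delta+2n\epsilon)$-stalemate of $Q$. Hence $\Delta(Q)\le(2n+1)\max\{\epsilon,\Delta(\hat Q)\}$, and the result follows by applying (6) to $\hat Q$. ■

We turn to the probability of a stalemate. A cycle of tight edges gives an approximate equation between benefits, since the prices cancel around it. Call a sequence of cycles *triangular* if each cycle contains an agent that lies on none of the earlier ones. The following lemma shows that the number of such cycles grows with the number of unassigned agents.

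*Lemma 7:* In a stalemate with $|U|=r$, there is a subgraph $G\subseteq H_1$ such that:

(a) $G$ contains $U$, and every vertex of $G$ has degree at least two;

(b) $G$ consists of a spanning forest, rooted at $U$ and directed away from $U$, and at most $4r$ further edges;

(c) $G$ contains a triangular sequence of at least $1+r/2$ cycles.

*Proof:* By (S2), we can choose a spanning forest of $H_2$ that is rooted at $U$ and directed away from $U$, and extend it to such a forest $F$ of $H_1$. Call the edges outside $F$ *chords*. The only edge entering an assigned agent is its edge of $M$, so the parent of such an agent is the object it holds.

We use the following observation. If $v\notin U$ lies in the core of $H_m$, then some descendant of $v$, possibly $v$ itself, is an end of a chord of $H_m$. Indeed, a deepest descendant in the core meets at least two edges of the core, and at most one of them is in $F$.

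To *select* a chord means to take it together with the paths in $F$ from the roots to its two ends. For each $i\in U$, choose two edges at $i$ in the core of $H_2$, as (S3) allows. If such an edge is a chord, select it. Otherwise, select a chord of $H_2$ at a descendant of its object.

The at most $2r$ selections form a graph $G'\subseteq H_2$. Each agent of $U$ has degree at least two in $G'$. So does every other vertex, since it has the edge to its parent and either a chord or an edge to a child.

Let $R$ be the set of agents outside $G'$ that hold an object of $G'$, and let $z=|R|$. Their objects have no child in $G'$, so they are ends of selected chords. Hence $z\le2r$. By (S2) and (S3), $R$ lies in the core of $H_1$. For each agent of $R$, select a chord at one of its descendants. Let $G$ be the union of all selections. It satisfies (a) and (b), and it contains the edges of $M$ at $R$.

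To prove (c), define the *surplus* of a graph as the largest length of a triangular sequence in it, minus the number of its components. Each component of $G'$ contains a cycle, so the surplus of $G'$ is nonnegative.

The surplus of $G'$ is also at least $r-z$. To see this, start with its objects as isolated vertices and add its agents one at a time, each with all its edges. Every agent has at least two neighbors, so it either closes a cycle or reduces the number of components. The claim follows because the number of agents of $G'$ minus the number of its objects is $r-z$.

We now enlarge $G'$ inside $G$. While some $i\in R$ is missing from the current graph, walk from the object held by $i$ to $i$. Continue in $G$ without immediately retracing an edge, which is possible by (a). Stop at the first vertex after $i$ that is in the current graph, is already on the walk, or belongs to $R$. If this vertex is a new agent of $R$, take one more step to the object it holds, which lies in $G'$. Add the walk to the current graph.

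If the walk ends at one of its own new vertices, it creates a cycle of new vertices. Otherwise, it either joins two components or creates a cycle through the new agent $i$. In every case the surplus grows by at least one.

Each walk adds at most two agents of $R$, so there are at least $z/2$ walks. The final surplus is at least

$$
\max\{0,r-z\}+z/2\ \ge\ r/2 .
$$

The final graph has at least one component, which proves (c). ■

The cycles may be long, so we cannot afford to enumerate them. The next lemma replaces a long directed path by its two ends. It expresses a price difference as a difference of optimal values, an idea familiar from [13].

Let $X$ be a set of agents and $Y$ a set of objects. For a vector $\mu$ of nonnegative integers, let $W(\mu)$ be the maximum total benefit obtained by giving one object to each agent outside $X$, with object $l$ used at most $\mu_l$ times. Let $\mu^Y$ be the indicator vector of the complement of $Y$, and let $\mathbf e_j$ be the $j$th unit vector. For $j\notin Y$, define

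$$
d_{X,Y}(j,k)\triangleq W(\mu^Y-\mathbf e_j+\mathbf e_k)-W(\mu^Y). \tag{7}
$$

This quantity depends only on the rows of $Q$ outside $X$.

*Lemma 8:* In a $\delta$-stalemate, let $X\supseteq U$ and let $Y$ be the set of objects held by agents of $X$. Suppose that a directed path of $\delta$-tight edges leads from object $j$ to object $k\ne j$ and avoids $X$. Then

$$
|d_{X,Y}(j,k)-(p_k-p_j)|\le n\delta .
$$

*Proof:* Let $V(\mu)=\sum_{i\notin X}\pi_i+\sum_l\mu_lp_l$. Since $Q_{i,l}\le\pi_i+p_l$ and $p\ge0$, we have $W(\mu)\le V(\mu)$.

By (S1), the restriction of $M$ to the agents outside $X$ is feasible for $\mu^Y$, uses only $\delta$-tight edges, and leaves capacity unused only at objects of price zero. Moving each agent on the path to the next object gives an assignment with the same three properties for $\mu^Y-\mathbf e_j+\mathbf e_k$.

Thus $V-n\delta\le W\le V$ at both vectors. The two values of $V$ differ by $p_k-p_j$. ■

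*Lemma 9:* There is an absolute constant $K_0$ with the following property. Let $\eta=n^2\delta$ and suppose that $\omega_1(\eta)\le n^{-K_0}/2$. Then $Q$ has a $\delta$-stalemate with probability at most $2n^{2K_0}\omega_1(\eta)\omega_2(\eta)$.

*Proof:* Given a stalemate, take $G$ and a triangular sequence $Z_1,\ldots,Z_c$ from Lemma 7. Then $c\ge2$ and $r<2c$. Choose an agent $y_l$ on $Z_l$ that is on no earlier cycle, and an agent $y_0\ne y_1$ on $Z_1$. The agents $y_0,\ldots,y_c$ are distinct.

Let $X$ consist of these agents and of all agents with at least two outgoing edges in $G$. Then $X\supseteq U$. Let $Y$ be the set of objects held by agents of $X$.

Every leaf of the forest in Lemma 7(b) is an end of one of the at most $4r$ chords, so there are at most $8r$ leaves. Hence the sum of $\max\{\operatorname{outdeg}(v)-1,0\}$ over the vertices $v$ of $G$ is at most $12r$. An agent has at most one incoming edge. It follows that $X$ meets $O(c)$ edges of $G$.

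Mark every object that is adjacent to $X$ in $G$ or is an end of a chord of $G$. There are $O(c)$ marked objects. Each unmarked object of $G$, and each agent of $G$ outside $X$, has exactly one incoming and one outgoing edge. Moreover, every cycle contains a chord. So the edges of $G$ that do not meet $X$ split into directed paths between marked objects, and at most one such path starts at each marked object.

Replace each such path from $j$ to $k$ by a *link* $(j,k)$. Discard it if $j=k$, since it then belongs to none of the $Z_l$. We call the data consisting of $X$, $Y$, the edges at $X$ and the links a *skeleton of order $c$*. It is specified by $O(c)$ indices. Thus, for a suitable $K_0$, at most $n^{K_0c}$ skeletons of order $c$ can arise, over all matrices $Q$.

Each skeleton, regarded as a multigraph, contains cycles $Z_1,\ldots,Z_c$ and agents $y_0,\ldots,y_c$ with the properties above. Fix one such choice for each skeleton, independently of $Q$.

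Suppose that a given skeleton arises from a $\delta$-stalemate of $Q$, and traverse $Z_l$ from object to object. A passage from $j$ to $k$ through an agent $i\in X$ has $j\neq k$, and by (4),

$$
|(Q_{i,k}-Q_{i,j})-(p_k-p_j)|\le\delta .
$$

A passage along a link, in either direction, is covered by Lemma 8. There are at most $n$ passages, and the price differences sum to zero. Hence

$$
\Big|\sum_{i\in X\cap Z_l}\big(Q_{i,k(i,l)}-Q_{i,j(i,l)}\big)+s_l\Big|\le\eta,\qquad1\le l\le c. \tag{8}
$$

Here the indices $j(i,l)\ne k(i,l)$ are fixed, and $s_l$ is a fixed signed sum of quantities (7).

Condition on all rows other than $y_0,\ldots,y_c$. This fixes every $s_l$. The $l$th inequality in (8) does not involve the rows $y_{l+1},\ldots,y_c$. Integrating over the rows $y_c,y_{c-1},\ldots,y_2$ in this order therefore gives a factor of at most $\omega_1(\eta)$ each time. The remaining inequality involves both $y_0$ and $y_1$, and has probability at most $\omega_2(\eta)$.

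The union bound over skeletons gives

$$
\sum_{c\ge2}n^{K_0c}\,\omega_1(\eta)^{c-1}\omega_2(\eta)\le2n^{2K_0}\omega_1(\eta)\omega_2(\eta).
$$

■

Lemmas 6 and 9 together give our main result.

*Theorem 1:* There is an absolute constant $K$ with the following property. Let $Q\in[0,1]^{n\times n}$ have independent rows, let $t>0$, and put $\eta=n^K/t$. If $\omega_1(\eta)\le n^{-K}$, then

$$
\mathbb P\big(T(Q)>t\big)\le n^K\,\omega_1(\eta)\,\omega_2(\eta).
$$

*Proof:* By Lemma 6, $T(Q)>t$ implies $\Delta(Q)<\delta$, where $\delta=Cn^{10}/t$ for an absolute constant $C$. Choose $K\ge2K_0+1$ so large that $n^2\delta\le\eta$ for all $n\ge2$. Since $\omega_1(1)=1$, the hypothesis forces $\delta<1$. Thus $T(Q)>t$ implies that $Q$ has a $\delta$-stalemate. The result follows from Lemma 9, as $\omega_1$ and $\omega_2$ are nondecreasing. ■

*Theorem 2:* Suppose that the entries of $Q$ are independent and have densities at most $\phi$ on $[0,1]$. Then, for an absolute constant $K_1$ and all $t>0$,

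$$
\mathbb P\big(T(Q)>t\big)\le\Big(\frac{n^{K_1}\phi}{t}\Big)^2,\qquad\mathbb E\,T(Q)\le2n^{K_1}\phi .
$$

*Proof:* Take $K_1=2K+1$. The tail bound is trivial for $t\le n^{K_1}\phi$. For larger $t$, it follows from Theorem 1 and $\omega_2(\eta)\le\omega_1(\eta)\le2\phi\eta$. Integrating it gives the expectation. ■

Since the supremum over $\epsilon$ is inside the expectation, the design parameter can be removed. Represent a price by a pair $(v,m)$, standing for $v+m\epsilon$ with $m$ an integer. Compare prices and profits lexicographically, and break remaining ties by index. We call this the *infinitesimal protocol*. It is the protocol of [4] with $\epsilon=0$ and a counter that resolves ties.

*Corollary 1:* Suppose that information travels between any two agents within $D$ steps. If $T(Q)$ is finite, the infinitesimal protocol converges to an optimal assignment within $D\,T(Q)$ steps. Under the assumptions of Theorem 2, it does so almost surely, in expected time at most $2n^{K_1}\phi D$.

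*Proof:* Fix $Q$ and the pattern of communication. Only finitely many comparisons are made up to step $D\,T(Q)$. Up to that step, the execution therefore agrees with the ordinary one for every sufficiently small $\epsilon>0$. So it has converged, and its assignment is within $n\epsilon$ of the optimum for all such $\epsilon$. ■

*Remark 3:* Suppose that each agent rounds its benefits to the nearest multiple of $2^{-m}$ and uses $\epsilon=2^{-m}/(n+1)$. This is allowed in (3), and each price then takes $O(m+\log n)$ bits. The final assignment is optimal for the rounded benefits, and hence within $n2^{-m}$ of the true optimum. The bounds of Theorem 2 hold for all $m$ simultaneously. Higher precision lengthens the messages without increasing the bound on the number of steps.

We conclude the analysis by showing the limits of Theorem 2. The following lemma produces price wars.

*Lemma 10:* Let $A$ be a set of agents and $B$ a set of objects with $|A|>|B|$, and let $q\in[0,1/4]^B$. Suppose that each $i\in A$ has two objects $j,k\in B$ with benefits at least $3/4$ and

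$$
|(Q_{i,j}-q_j)-(Q_{i,k}-q_k)|\le\eta,
$$

and that all its other benefits are at most $1/4$. If only agents of $A$ bid, then at least $1/(4(\eta+\epsilon))$ bids are needed to assign them all.

*Proof:* Let $h=\max_{j\in B}(p_j-q_j)$. Initially $h\le0$. While $h<1/4$, all prices in $B$ are below $1/2$, so the first and second choices of each bidder are its two objects in $B$. By (2), each bid then raises $h$ by at most $\eta+\epsilon$. As long as only objects of $B$ have received bids, some agent of $A$ is unassigned. ■

*Proposition 1:* (a) For $n=3$ and independent uniform benefits, $\mathbb P(T(Q)>t)=\Omega(t^{-2})$ as $t\to\infty$.

(b) Let $n=6m$. There are independent benefits with densities at most $8m$, and an $\epsilon>0$, for which the Gauss–Seidel auction makes $2^{\Omega(n)}$ bids in expectation when an adversary who knows $Q$ may choose any unassigned agent at each step.

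*Proof:* (a) For small $\eta$, the following event has probability $\Omega(\eta^2)$: the first two columns of $Q$ are at least $3/4$, the third is at most $1/4$, and the three differences $Q_{i,1}-Q_{i,2}$ are within $\eta$ of each other. Apply Lemma 10 with $B=\{1,2\}$, $q_1-q_2=Q_{1,1}-Q_{1,2}$ and $\epsilon=\eta$. The Jacobi auction makes at most three bids per step, so $T(Q)=\Omega(1/\eta)$.

(b) Let $B$ be the $3m-1$ vertices of a graph formed by three paths of $m$ edges with common ends. Give each edge two candidate agents, and add $3m+1$ further objects. Let $\sigma=1/(8m)$. The benefits of a candidate are uniform on $[1-\sigma,1]$ for the two ends of its edge, and uniform on $[0,\sigma]$ for all other objects.

Orient one of the paths. For a choice of one candidate per edge, let $S$ be the sum of their benefit differences, head minus tail. Let $N$ count the choices with $|S|\le\eta\triangleq2^{-m}\sigma$. We use the second moment method, as in number partitioning [14].

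Each $S$ is symmetric and unimodal on $[-m\sigma,m\sigma]$, so $\mathbb EN\ge1/m$. A given choice is counted with probability at most $2^{1-m}$. Two distinct choices each use a candidate that the other does not, so both are counted with probability at most $4^{1-m}$. Hence $\mathbb EN^2\le6$ and $\mathbb P(N>0)\ge1/(6m^2)$.

With probability at least $(6m^2)^{-3}$, all three paths admit such a choice. Let $A$ be the $3m$ chosen agents. Put $q=1/8$ at the two common ends. At each inner vertex, let $q$ be $1/8$ plus the partial sum of the differences along its path. Then Lemma 10 applies. With $\epsilon=\eta$, an adversary who activates only agents of $A$ for as long as possible forces at least $m2^m$ bids. ■

## VI. EXAMPLE

In this section, we apply Theorem 1 to the sensor dispatch problem of [4]. The agents are mobile sensors and the objects are failed static sensors. We identify them with their positions in a planar field of diameter at most 1. With $Q_{i,j}=1-\|a_i-b_j\|$, an optimal assignment minimizes the total distance traveled. The entries of a row are now strongly dependent.

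*Theorem 3:* Suppose that the failed sensors are at fixed positions with pairwise distances at least $\rho>0$. Suppose that the positions of the mobile sensors are independent and have densities at most $\phi$ in the field. Let $\Lambda=n^{K_2}\phi^2/\rho$, where $K_2$ is a sufficiently large absolute constant. Then, for $t\ge3$,

$$
\mathbb P\big(T(Q)>t\big)\le(\Lambda/t)^{3/2}\ln t,\qquad\mathbb E\,T(Q)=O(\Lambda\ln\Lambda).
$$

In particular, if information travels between any two sensors within $D$ steps, the infinitesimal protocol finds a dispatch of minimum total distance in expected time $O(D\Lambda\ln\Lambda)$.

*Proof:* Fix $i$ and $j\ne k$, and let $2f=\|b_j-b_k\|\ge\rho$. Use the elliptic coordinates

$$
u=\tfrac12\big(\|a_i-b_k\|+\|a_i-b_j\|\big),\qquad v=\tfrac12\big(\|a_i-b_k\|-\|a_i-b_j\|\big).
$$

Here $f\le u\le1$ and $|v|\le f$. In each of the two half-planes bounded by the line through $b_j$ and $b_k$, the area element is

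$$
\frac{u^2-v^2}{\sqrt{(u^2-f^2)(f^2-v^2)}}\,du\,dv .
$$

We have $u^2-v^2\le u$ and $\int_f^1u(u^2-f^2)^{-1/2}du\le1$. So the density of $v$ is at most $2\phi(f^2-v^2)^{-1/2}$.

Let $\psi(s)=|s|^{-1/2}$ for $|s|\le1$ and $\psi(s)=0$ otherwise. The density of $Q_{i,j}-Q_{i,k}=2v$ at $s\in(-2f,2f)$ is at most

$$
\frac{2\phi}{\sqrt{4f^2-s^2}}\le\frac{2\phi}{\sqrt\rho}\big(\psi(s-2f)+\psi(s+2f)\big). \tag{9}
$$

The integral of $\psi$ over an interval of length $2\eta$ is at most $4\sqrt\eta$. The convolution $\int\psi(x)\psi(s-x)\,dx$ vanishes for $|s|>2$. For $|s|\le2$ it is $O(\ln(4/|s|))$, as one sees by splitting the integral at $|x|=2|s|$. Hence, for $\eta\le1$,

$$
\omega_1(\eta)=O\big(\phi\sqrt{\eta/\rho}\big),\qquad\omega_2(\eta)=O\big(\phi^2\rho^{-1}\eta\ln(2/\eta)\big).
$$

Note that $\phi\ge1$ and $\rho\le1$. The tail bound is trivial for $t\le\Lambda$. For $t>\Lambda$ it follows from Theorem 1 when $K_2$ is large enough. Integration gives the expectation, and Corollary 1 gives the last statement. ■

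*Remark 4:* If all $2n$ positions are independent with densities at most $\phi$, no separation needs to be assumed. The minimum distance $\rho$ between failed sensors then satisfies $\mathbb P(\rho\le s)=O(n^2\phi s^2)$, so $\mathbb E\rho^{-3/2}$ is polynomial in $n$ and $\phi$. Conditioning on the failed sensors and using $\Lambda\ln\Lambda=O(\Lambda^{3/2})$, we get $\mathbb E\,T(Q)\le(n\phi)^{O(1)}$.

*Remark 5:* The exponent $3/2$ in Theorem 3 is sharp. Place failed sensors at $(0,0)$, $(0.1,0)$ and $(-0.7,0)$, and three mobile sensors independently and uniformly in $[0.15,0.2]\times[-0.025,0.025]$. A sensor at height $y$ has $Q_{i,2}-Q_{i,1}=0.1-O(y^2)$. So, for small $\eta$, Lemma 10 applies with $q=(0,0.1)$ with probability $\Omega(\eta^{3/2})$. Hence $\mathbb P(T(Q)>t)=\Omega(t^{-3/2})$.

*Remark 6:* The second dimension is needed. If the mobile sensors in Remark 5 are confined to the line $y=0$, then Lemma 10 applies with $\eta=0$. The protocol takes $\Omega(1/\epsilon)$ steps, however their positions on that segment are distributed.

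## VII. CONCLUSIONS AND FUTURE WORK

We showed that, for independently perturbed benefits and bounded delays, the unscaled auction algorithm and its consensus version converge in expected polynomial time, uniformly in $\epsilon$. The same holds for planar sensor dispatch with independently perturbed mobile sensors and separated failed sensors. In both settings, the bound depends on the network only through $D$ and is unaffected by quantization at the scale of $\epsilon$. The design parameter can also be removed to obtain an exactly optimal assignment.

We did not optimize the degree of the polynomial, and its true value is open even for uniform benefits. It would also be interesting to extend the analysis to agents that bid for bundles of objects.
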